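# Optimal Multiclass Classification Beyond Accuracy: The Smallest Complete Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Khim proved that, with two classes, stochastically thresholding the regression function is optimal for every monotone function of the confusion matrix and every data distribution. They left the multiclass case open. The first part of this paper extends their theorem to $K$ classes, again without distributional assumptions. We construct one explicit family of rules that, for every distribution, attains each Pareto-optimal confusion matrix exactly once, up to null sets. The family has Natarajan dimension $K^2-K-1$, and each member randomizes at no more than $K^2-K-1$ values of the regression function. This yields regret bounds that need no margin condition. The second part shows that both numbers are the least possible for every $K$. It also shows that the least number of real parameters of a semialgebraic family containing an optimal rule for every problem is of a different order, namely $(1+o(1))K^3$.

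## 1 Introduction

Classifiers for imbalanced data are usually judged by nonlinear functions of the confusion matrix, such as macro-averaged $F_\beta$ scores or worst-class recall. A common way to optimize such a measure is to estimate the class probabilities and then tune a rule that converts them into predictions. The family of candidate rules should contain an optimal rule whatever the distribution. It should also be small enough to tune from data.

For two classes, Singh and Khim (2022, Theorem 3) identified such a family: predict the positive class when its probability exceeds $t$, and predict it with probability $p$ when its probability equals $t$. This family has VC dimension one and two real parameters, and each member randomizes at no more than one point. With $K\ge3$ classes, decision boundaries have positive dimension and can carry an arbitrary measure. Breaking ties then becomes a classification problem of its own.

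We make two contributions. First, Section 4 extends the binary theorem to every $K$ (Theorem 5). The threshold becomes a cost matrix whose entries are polynomials in an infinitesimal, and a single fixed perturbation resolves ties correctly for every distribution. The resulting family is *complete*: under any monotone measure, it matches or beats any stochastic classifier. It has Natarajan dimension at most $K^2-K-1$, and each member randomizes at no more than $K^2-K-1$ points. For macro-$F_\beta$ scores both bounds fall to $2K-2$, and for measures of recall they fall to $K-1$.

Second, Section 5 determines how small *any* complete family can be. The dimensions above, and the count of $K^2-K-1$ randomization points, are exactly optimal (Theorem 7). The least number of real parameters lies between $K^3-O(K^{5/2})$ and $K^3-K^2$ (Theorem 9).

## 2 Related Work

### 2.1 Optimal Classifiers under General Performance Measures

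Koyejo et al. (2014), Narasimhan et al. (2015) and Wang et al. (2019) describe optimal classifiers as cost-sensitive rules, or mixtures of two such rules, under continuity assumptions. Singh and Khim (2022) removed these assumptions for $K=2$.

For general $K$ and arbitrary distributions, the closest result we know is due to Dulek, Ozturk and Gezici (2018). They show that a mixture of $K^2-K+1$ deterministic cost-sensitive rules suffices, and that $K^2-K$ suffice on the boundary of the feasible set. Narasimhan et al. (2022) give a related bound. These results do not specify the rules on ties, so for $K\ge3$ the families they describe have infinite Natarajan dimension. Chzhen, Hebiri and Taturyan (2025) obtain explicit rules for linearly constrained problems through entropic regularization. Those rules are approximately optimal under Slater's condition.

### 2.2 Complete Classes and Lexicographic Methods

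Wald and Wolfowitz (1951) characterized admissible decision rules through finite sequences of priors. Related descriptions use lexicographic or infinitesimal probabilities (Blume et al., 1991; Duanmu et al., 2022). Our Lemma 11 is a form of the underlying lexicographic separation argument (Hausner and Wendel, 1952). Combining such results with Carathéodory's theorem gives a finite-dimensional complete family, made of mixtures of about $K^2$ lexicographic rules. To our knowledge, the least possible size of a complete family has not been determined for $K\ge3$.

For a fixed distribution, limited randomization is a classical theme (Dvoretzky et al., 1951; Feinberg and Shwartz, 1996). Here it is achieved within a distribution-independent family of minimum dimension. We also borrow symbolic perturbation from Charnes (1952) and Edelsbrunner and Mücke (1990). The eigenvector argument in Lemma 12 is inspired by eigenvalue methods for polynomial systems (Möller and Stetter, 1995).

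## 3 Setup and Notation

Let $\mathcal X$ be any measurable space, let $K\ge2$, and let $\Delta\subset\mathbb R^K$ be the probability simplex. A pair $(X,Y)\in\mathcal X\times[K]$ has *regression function* $\eta:\mathcal X\to\Delta$, where $\eta_i(x)=\mathbb P[Y=i\mid X=x]$. The seed $Z$ is uniform on $[0,1]$ and independent of $(X,Y)$.

A *stochastic classifier* is a measurable map $q:\mathcal X\times[0,1]\to\Delta$ giving the probability of each prediction. Its confusion matrix is
$$(C_q)_{ij}=\mathbb E[\eta_i(X)\,q_j(X,Z)].$$
It lies in the set $\mathcal C$ of nonnegative $K\times K$ matrices whose entries sum to one. Stochastic classifiers form a convex, weakly compact subset of $L^2$. Hence their confusion matrices form a compact convex set.

A *rule* is a Borel map $\phi:\Delta\times[0,1]\to[K]$. It induces the classifier $\phi(\eta(X),Z)$, with confusion matrix $C_{\phi,\eta}$. It *randomizes at* $u\in\Delta$ if $\phi(u,\cdot)$ is not constant.

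For a family $\Phi$ of rules, the growth function $\Pi_\Phi(n)$ is the largest number of labelings that $\Phi$ induces on $n$ points of $\Delta\times[0,1]$. The *Natarajan dimension* is the largest $n$ for which there are $n$ such points, each with two distinct candidate labels, on which $\Phi$ realizes all $2^n$ choices.

We write $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $B_{\cdot j}$ for a column of a matrix, and $\succeq$ for lexicographic order.

## 4 Optimal Multiclass Classification Beyond Accuracy

### 4.1 Confusion Matrix Measures (CMMs)

Fix a list $\mathcal A=(A_1,\dots,A_m)$ of real $K\times K$ matrices. The *cost vector* of a matrix $C$ is $c(C)=(\langle A_r,C\rangle)_{r\le m}$. Throughout, $d$ is the dimension of the affine hull of $A_1,\dots,A_m$.

**Definition 1 (Confusion Matrix Measure).** *A function $M:\mathcal C\to\mathbb R$ is $\mathcal A$-monotone if $M(C')\ge M(C)$ whenever $C$ and $C'$ have the same row sums and $c(C')\le c(C)$ coordinatewise. It is a CMM if this holds when the costs are the off-diagonal entries.*

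For $K=2$, these are the CMMs of Singh and Khim. No continuity is required. Write $\mathrm{FN}_i=\sum_{j\ne i}C_{ij}$ and $\mathrm{FP}_j=\sum_{i\ne j}C_{ij}$. Four lists are of particular interest.

| List | Costs | Measures covered | $d$ |
|---|---|---|---|
| (L1) | $C_{ij}$, $i\ne j$ | all CMMs | $K^2-K-1$ |
| (L2) | all $\mathrm{FN}_i$ and $\mathrm{FP}_j$ ($K\ge3$) | macro-$F_\beta$, mean Jaccard index | $2K-2$ |
| (L3) | all $\mathrm{FN}_i$ | G-mean, worst-class recall | $K-1$ |
| (L4) | $\pm C_{ij}$, $i\ne j$ | all functions on $\mathcal C$ | $K^2-K$ |

**Definition 2 (Complete Family).** *A family $\Phi$ of rules is complete for $\mathcal A$ if, for every distribution, every $\mathcal A$-monotone $M$ and every stochastic classifier $q$, some $\phi\in\Phi$ satisfies $M(C_{\phi,\eta})\ge M(C_q)$.*

Call an attainable cost vector *admissible* if it is coordinatewise minimal among attainable ones. A family is complete exactly when it attains every admissible cost vector of every distribution. This condition is sufficient because, by compactness, an admissible vector lies below each attainable one. For necessity, apply the definition to $M(C)=-\max_r(c_r(C)-c^*_r)$ with $c^*$ admissible.

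### 4.2 Generalizing the Bayes Classifier

A single tie probability no longer suffices when $K=3$.

**Example 3.** Let $\eta(X)$ be uniform on $(\frac12,\frac12,0)$ and $(\frac25,\frac25,\frac15)$. At these two points, predict class 1 with probabilities $p_1$ and $p_2$, and otherwise predict class 2. Every choice of $(p_1,p_2)$ maximizes accuracy, and its confusion matrix $C^*$ determines $(p_1,p_2)$. Each choice is therefore the only maximizer of the CMM $-\max_{i\ne j}(C_{ij}-C^*_{ij})$. Tie probabilities must be free to vary along a decision boundary.

To provide this freedom, order the real polynomials $\mathbb R[\epsilon]$ by calling a polynomial positive when its lowest-degree nonzero coefficient is positive. Put $\delta=\epsilon^{m+1}$. For $N\ge1$, let $\Lambda_N$ be the set of $\lambda\in\mathbb R[\epsilon]^m$ of degree less than $(N+1)(m+1)$ such that
$$\sum_r\lambda_r=1,\qquad \lambda_r>R\delta\quad\text{for all } r\in[m],\ R\in\mathbb R.$$
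For $u\in\Delta$, $z\in[0,1]$ and $j\in[K]$, define
$$f(u,j)=c(ue_j^\top)\in\mathbb R^m,\qquad \tau(u,z)=\sum_{k=1}^K\delta^{m(k-1)}u_k+\delta^{mK}z.$$
Thus $f(u,j)$ lists the expected costs of predicting $j$ when the class probabilities are $u$.

**Definition 4 (Multiclass Regression-Thresholding Classifier (RTC)).** *For $\lambda\in\Lambda:=\Lambda_{m(K+1)}$, let $\phi_\lambda(u,z)$ be the least label $j$ minimizing*
$$s_\lambda(u,z,j)=\sum_{r=1}^m\bigl(\lambda_r+\delta^r\tau(u,z)\bigr)f_r(u,j).\tag{1}$$
*We call $\phi_\lambda(\eta(X),Z)$ an RTC, and write $\mathcal R=\{\phi_\lambda:\lambda\in\Lambda\}$.*

Evaluating an RTC only involves comparing finite lists of real coefficients. The family $\mathcal R$ depends on neither the distribution nor $M$. Our main result is the following.

**Theorem 5.** *For every $K\ge2$ and every list $\mathcal A$:*

*(a) For every distribution, the cost vectors of RTCs are exactly the admissible cost vectors. In particular, $\mathcal R$ is complete.*

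*(b) Two RTCs with the same cost vector agree almost surely.*

*(c) Each rule in $\mathcal R$ randomizes at no more than $d$ points of $\Delta$.*

*(d) The Natarajan dimension of $\mathcal R$ is at most $d$, and $\Pi_{\mathcal R}(n)\le\sum_{i=0}^d\binom{nK(K-1)/2}{i}$.*

To recover the theorem of Singh and Khim, take $K=2$ and list (L1). Let $t$ be the constant coefficient of the multiplier of $C_{12}$. The constant term of (1) selects class 2 when $u_2>t$ and class 1 when $u_2<t$. At $u_2=t$, the rule selects class 2 with some probability $p$. The bound in (d) becomes their growth function $n+1$.

By compactness and (a), every upper semicontinuous CMM is maximized by an RTC. With list (L4), every feasible confusion matrix is attained, so the theorem also covers non-monotone measures and arbitrary constraints on the confusion matrix.

The proof is in Appendix A. A separation argument first shows that every admissible cost vector comes from some classifier minimizing (1). The main step is to show that the remaining ties are harmless. The perturbation is chosen so that a tie at $u$ produces a common eigenvector of $K$ fixed matrices, with eigenvalues $u_1,\dots,u_K$. Ties at different points are therefore linearly independent.

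### 4.3 Relative Performance Guarantees

Let $\hat\eta:\mathcal X\to\Delta$ be a regressor fitted independently of $n$ i.i.d. tuning samples $(X_i,Y_i,Z_i)$. Let $\hat C_{\phi,\hat\eta}$ be the empirical confusion matrix of $\phi(\hat\eta(X),Z)$, and let $\hat\phi\in\mathcal R$ maximize $M(\hat C_{\phi,\hat\eta})$.

**Corollary 6.** *Suppose $M$ is $\mathcal A$-monotone and $L_M$-Lipschitz in the entrywise $\ell_1$ norm. For every distribution, with probability at least $1-\alpha$,*
$$\sup_qM(C_q)-M(C_{\hat\phi,\hat\eta})\le 2L_M\,\mathbb E_X\|\eta(X)-\hat\eta(X)\|_1+4L_M\sqrt{\frac{32}{n}\Bigl(K^2\log2+d\log(nK^2)+\log\frac8\alpha\Bigr)}.$$

The binary bound of Singh and Khim (2022, Corollary 8) uses the uniform error of $\hat\eta$ and a margin condition. Any positive margin exponent excludes an atom at the optimal threshold, which is the case in which randomization matters. Corollary 6 covers that case. Its $L_1$ approximation term is familiar from plug-in methods (Narasimhan et al., 2015). Theorem 5 supplies a small family that is valid for every distribution and needs no convexity of $M$. The proof is in Appendix B.

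## 5 The Size of a Complete Family

We first show that Theorem 5 cannot be improved, even with arbitrary Borel rules.

**Theorem 7.** *Let $\Phi$ be complete for one of the lists (L1)–(L4). Then its Natarajan dimension is at least $d$, and $\Pi_\Phi(n)\ge\gamma_Kn^d$ for all $n$, where $\gamma_K>0$ depends only on $K$. For (L1)–(L3), some member of $\Phi$ randomizes at $d$ or more points.*

The measure used after Definition 2 is concave and piecewise linear, so these bounds persist if completeness is required only for such measures.

Singh and Khim (2022, Example 4) also observed that neither of their two parameters can be dropped. To count parameters in general, we must exclude encodings that pack many real numbers into one.

**Definition 8 (Real Parameters).** *A family $\{\phi_\theta:\theta\in\Theta\}$ has $p$ real parameters if $\Theta\subseteq\mathbb R^p$ and the map $(\theta,u,z)\mapsto\phi_\theta(u,z)$ is semialgebraic. Let $p(K)$ be the least such $p$ among families that are complete for all CMMs.*

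This covers every family evaluated by a bounded number of arithmetic operations and comparisons, including $\mathcal R$.

**Theorem 9.** *For every $K\ge2$ and every prime $\ell\ge\sqrt K$,*
$$K(K-\ell)\bigl(K-\lceil K/\ell\rceil\bigr)\le p(K)\le K^3-K^2.$$
*Consequently, $p(K)=K^3-O(K^{5/2})$.*

In particular, no semialgebraic scheme specified by $o(K)$ real cost matrices is complete, however it combines or randomizes them. Both theorems are proved in Appendix C.

## 6 Conclusions

The optimality of stochastic thresholding extends to any number of classes without assumptions on the data. For general CMMs, the least Natarajan dimension and the least number of randomization points both equal $K^2-K-1$, and one explicit family attains both. The least number of real parameters is asymptotic to $K^3$.

Our parameter upper bound uses a different family from $\mathcal R$, and we do not know whether one family attains all three optima. The exact value of $p(K)$ also remains open. We have not addressed the computational cost of tuning a non-concave measure.

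## A Derivation of the Generalized Bayes Classifier

We prove Theorem 5 using three lemmas. Expectations of polynomials are taken coefficientwise.

**Lemma 10.** *Let $S\ge0$ be a random element of $\mathbb R[\epsilon]$ with bounded degree and bounded coefficients. Then $\mathbb ES\ge0$, with equality only if $S=0$ almost surely.*

*Proof.* If some coefficient is not almost surely zero, take the lowest such coefficient. It is almost surely nonnegative, so its expectation is positive. ∎

For $(v,w)\in\mathbb R^m\times\mathbb R^N$, write $J_\lambda(v,w)=\langle\lambda,v\rangle+\sum_{n=1}^N\delta^nw_n$. The next lemma provides multipliers without any constraint qualification.

**Lemma 11.** *Let $G\subset\mathbb R^m\times\mathbb R^N$ be compact and convex, and let $c^*$ be coordinatewise minimal in its projection to $\mathbb R^m$. There are $b$ and $\lambda\in\Lambda_N$ such that $(c^*,b)$ belongs to $G$ and minimizes $J_\lambda$ on $G$.*

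*Proof.* Let $b$ be lexicographically least subject to $(c^*,b)\in G$. Define convex cones
$$Q=\{(v,w):v\ge0,\ v\ne0\}\cup\{(0,w):w\succeq0\},\qquad P=Q+\mathbb R_{\ge0}\bigl(G-(c^*,b)\bigr).$$
Note that $Q\cap-Q=\{0\}$. If $x\in Q\setminus\{0\}$, then $-x\notin P$. Otherwise $G-(c^*,b)$ would meet $-(Q\setminus\{0\})$, contradicting the minimality of $c^*$ or of $b$.

**Separation.** Start with $H_0=\mathbb R^{m+N}$. If the convex cone $P\cap H_{s-1}$ is not a subspace, then $0$ is not in its relative interior. Hence some linear functional $\psi_s$ is nonnegative on it without vanishing identically on it. Put $H_s=H_{s-1}\cap\ker\psi_s$ and repeat.

The functionals are linearly independent, so the process stops after at most $m+N$ steps. Let $\Psi$ be the matrix with rows $\psi_s$. For $x\in P$ we have $\Psi x\succeq0$. Equality puts $x$ in a subspace contained in $P$, and so implies $-x\in P$. Therefore
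$$\Psi x\succeq0\ \text{ on }P,\qquad \Psi x\succ0\ \text{ on }Q\setminus\{0\}.\tag{2}$$

**Normalization.** Property (2) is preserved by scaling a row positively and by adding multiples of earlier rows to later ones. Write $\psi_s=(a_s,\beta_s)\in\mathbb R^m\times\mathbb R^N$. We arrange that the nonzero $\beta_s$ are $e_1,\dots,e_N$, in this order.

Suppose those preceding row $s$ are $e_1,\dots,e_{n-1}$. Use them to clear the first $n-1$ coordinates of $\beta_s$, and suppose $\beta_s$ remains nonzero. For any $w$ with $w_1=\dots=w_{n-1}=0$ and $w_n=1$, the earlier rows vanish at $(0,w)$, so (2) gives $\langle\beta_s,w\rangle\ge0$. The remaining coordinates of $w$ are arbitrary. Thus $\beta_s$ is a positive multiple of $e_n$, and we rescale it. All $N$ vectors occur because $\Psi(0,e_N)\ne0$. It follows that at most $m$ rows have $\beta_s=0$.

Since $(e_r,w)\in Q$ for all $r$ and $w$, we have $\beta_1=0$ and $0\ne a_1\ge0$. Scale the first row so that the entries of $a_1$ sum to one. Subtract multiples of it from later rows so that the entries of every other $a_s$ sum to zero.

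**Choice of exponents.** Set $k_1=0$. For $s>1$, set $k_s=n(m+1)$ if $\beta_s=e_n$, and $k_s=k_{s-1}+1$ if $\beta_s=0$. As at most $m$ rows have $\beta_s=0$, the exponents increase strictly and stay below $(N+1)(m+1)$.

Let $\lambda=\sum_s\epsilon^{k_s}a_s$. Then $\sum_r\lambda_r=1$ and $J_\lambda=\sum_s\epsilon^{k_s}\psi_s$. By (2), $J_\lambda\ge0$ on $G-(c^*,b)$, and $\lambda_r-R\delta=J_\lambda(e_r,-Re_1)>0$ for every real $R$. ∎

The third lemma controls the ties in (1).

**Lemma 12.** *Fix $\lambda\in\Lambda$. The rule $\phi_\lambda$ randomizes at no more than $d$ points. Moreover, there is a finite set $E\subset[0,1]$ such that, for every $u\in\Delta$ and $z\notin E$, all minimizers $j$ of $s_\lambda(u,z,j)$ have the same vector $f(u,j)$.*

*Proof.* Write $u_{K+1}=z$. For $k\in[K+1]$, let $B_k$ be the real $m\times m$ matrix whose $r$th row is minus the coefficient of $\delta^{m(k-1)+r}$ in $\lambda$. If $v=f(u,i)-f(u,j)$, then the coefficient of $\delta^{m(k-1)+r}$ in $s_\lambda(u,z,i)-s_\lambda(u,z,j)$ is
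$$u_kv_r-(B_kv)_r.\tag{3}$$
Suppose $i$ and $j$ have equal scores and $v\ne0$. Then $B_{K+1}v=zv$. This proves the second claim, with $E$ the set of eigenvalues of $B_{K+1}$ in $[0,1]$.

For the first claim, truncate the scores after the power $\delta^{mK}$. The truncated scores do not involve $z$. Let $S(u)$ be their set of minimizers, which contains $\phi_\lambda(u,z)$ for every $z$. Put
$$V(u)=\operatorname{span}\{f(u,i)-f(u,j):i,j\in S(u)\}.$$
If $V(u)=0$, the labels in $S(u)$ have identical full scores, so $\phi_\lambda(u,z)=\min S(u)$ for every $z$.

By (3), every $v\in V(u)$ satisfies $B_kv=u_kv$ for all $k\le K$. Given distinct points $u^1,\dots,u^n$, choose $a\in\mathbb R^K$ such that the numbers $\langle a,u^t\rangle$ are distinct. The spaces $V(u^t)$ lie in different eigenspaces of $\sum_ka_kB_k$, so their sum is direct.

Let $\lambda(0)$ be the constant coefficient of $\lambda$. Comparing constant terms shows that every $V(u)$ lies in
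$$H=\{v\in c(\mathbb R^{K\times K}):\langle\lambda(0),v\rangle=0\}.$$
The range of $c$ has the same dimension as the span of the $A_r$, which is $d$ or $d+1$. In the latter case their affine hull omits $0$. Then $\sum_r\lambda_r(0)A_r\ne0$, so $H$ is a proper subspace of that range. In both cases $\dim H\le d$. Hence $V(u)\ne0$ for at most $d$ points. ∎

**Proof of Theorem 5.** Let $N=m(K+1)$. Define $g(u,z,j)\in\mathbb R^N$ by $g_{m(k-1)+r}=u_kf_r(u,j)$, again with $u_{K+1}=z$. Then $s_\lambda=J_\lambda(f,g)$. For a stochastic classifier $q$, put
$$\Gamma(q)=\mathbb E\sum_jq_j(X,Z)\bigl(f(\eta(X),j),\,g(\eta(X),Z,j)\bigr).$$
The first block of $\Gamma(q)$ is $c(C_q)$, and the range $G$ of $\Gamma$ is compact and convex. By Lemma 10, $\Gamma(q)$ minimizes $J_\lambda$ on $G$ exactly when $q$ is almost surely supported on minimizers of $s_\lambda$. In particular, the RTC $\phi_\lambda$ is a minimizer.

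*(a)* Given an admissible $c^*$, take $b$ and $\lambda$ from Lemma 11, and take $q$ with $\Gamma(q)=(c^*,b)$. Then $q$ is almost surely supported on minimizers of $s_\lambda$. Since $Z\notin E$ almost surely, Lemma 12 shows that $\phi_\lambda$ also has cost vector $c^*$.

Conversely, let $\lambda\in\Lambda$, and suppose $\Gamma(\phi_\lambda)-\Gamma(q)=(v,w)$ with $v\ge0$ and $v\ne0$. Each $\lambda_r$ exceeds every real multiple of $\delta$, so $J_\lambda(v,w)>0$. This contradicts the minimality of $\phi_\lambda$. Hence every RTC has an admissible cost vector.

*(b)* Let $\Gamma(\phi_\lambda)=(c^*,b)$ and $\Gamma(\phi_{\lambda'})=(c^*,b')$. Minimality for $J_\lambda$ gives $b'\succeq b$, and minimality for $J_{\lambda'}$ gives $b\succeq b'$. So $b=b'$, and $\phi_{\lambda'}$ almost surely minimizes $s_\lambda$. By Lemma 12, the two predictions almost surely have the same vector $f$. Each rule outputs the least label having that vector, so they agree.

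*(c)* This is part of Lemma 12.

*(d)* We adapt the standard dimension argument for linear predictors. To each comparison $(u,z,i,j)$ with $i<j$, associate
$$h(\lambda)=s_\lambda(u,z,i)-s_\lambda(u,z,j).$$
Let $D=\operatorname{span}\{A_r-A_1:r\le m\}$, which has dimension $d$. Given $d+1$ comparisons, there is a nonzero real vector $a$ such that $\sum_ta_tu^t(e_{i_t}-e_{j_t})^\top$ is orthogonal to $D$. All coefficients of $\sum_r(\lambda_r-\lambda'_r)A_r$ lie in $D$, so
$$\sum_ta_t\bigl(h_t(\lambda)-h_t(\lambda')\bigr)=0\qquad\text{for all }\lambda,\lambda'\in\Lambda.$$
It is therefore impossible to have $h_t(\lambda)>0\ge h_t(\lambda')$ whenever $a_t>0$ and $h_t(\lambda')>0\ge h_t(\lambda)$ whenever $a_t<0$. Thus the binary functions $1\{h(\lambda)>0\}$ on comparisons have VC dimension at most $d$.

For $i<j$, output $i$ forces $h\le0$ and output $j$ forces $h>0$. This bounds the Natarajan dimension by $d$. The outputs at $n$ points are determined by $nK(K-1)/2$ comparisons, so Sauer's lemma gives the bound on $\Pi_{\mathcal R}(n)$. ∎

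## B Relative Performance Guarantees

**Proof of Corollary 6.** Condition on $\hat\eta$ and put $\rho=\mathbb E_X\|\eta(X)-\hat\eta(X)\|_1$. Let $\tilde C$ denote confusion matrices under the distribution with the same law of $X$ and regression function $\hat\eta$. Every stochastic classifier satisfies $\|C_q-\tilde C_q\|_1\le\rho$.

Given $q$, Theorem 5(a) for that distribution provides $\phi\in\mathcal R$ with $M(\tilde C_{\phi,\hat\eta})\ge M(\tilde C_q)$. Hence
$$M(C_{\phi,\hat\eta})\ge M(C_q)-2L_M\rho.\tag{4}$$

Next, consider the events $\{(Y,\phi(\hat\eta(X),Z))\in S\}$ for $\phi\in\mathcal R$ and $S\subseteq[K]^2$. By Theorem 5(d), their shattering coefficient $\sigma(n)$ is at most $2^{K^2}(nK^2)^d$. The VC inequality (Devroye et al., 1996, Theorem 12.5) bounds the probability of a uniform deviation exceeding $t$ by $8\sigma(n)e^{-nt^2/32}$. This is at most $\alpha$ when $t$ is the square root in the corollary.

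The $\ell_1$ distance is twice the total variation distance. So, outside that event, $\|\hat C_{\phi,\hat\eta}-C_{\phi,\hat\eta}\|_1\le2t$ for all $\phi\in\mathcal R$. The empirical maximizer is then within $4L_Mt$ of every member of $\mathcal R$. Combining this with (4) proves the result. ∎

## C Bounds on the Size of a Complete Family

### C.1 Dimension and Randomization

We first check the values of $d$ in Section 4.1. The matrices in (L1) and in (L3) are linearly independent. In (L2), a linear relation has the form $a_i+b_j=0$ for all $i\ne j$. For $K\ge3$ such relations form a one-dimensional space, so the rank is $2K-1$. Within each of these three lists, all matrices have the same positive entry sum, so $d$ is the rank minus one. The affine hull of (L4) consists of all matrices with zero diagonal.

**Proof of Theorem 7.** Consider (L1)–(L3) first. In each case, $\sum_rA_r$ is a positive multiple of the 0–1 loss $\mathbf 1\mathbf 1^\top-I$. For $i<j$, the set
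$$\Omega_{ij}=\{u\in\Delta:u_i=u_j>u_k\text{ for all }k\ne i,j\}$$
spans the hyperplane $u_i=u_j$.

Suppose $B\in\operatorname{span}\mathcal A$ is orthogonal to $u(e_i-e_j)^\top$ for all pairs and all $u\in\Omega_{ij}$. Then $B_{\cdot i}-B_{\cdot j}=\beta_{ij}(e_i-e_j)$ for some scalars $\beta_{ij}$. Summing around triangles shows that they have a common value $\beta$. Since $B$ has zero diagonal, $B=\beta(I-\mathbf 1\mathbf 1^\top)$.

The vectors $f(u,i)-f(u,j)$ with $u\in\Omega_{ij}$ therefore span a space of dimension at least $d$. Choose $d$ independent ones, at points $u^s\in\Omega_{i_sj_s}$. These points are distinct because the sets $\Omega_{ij}$ are disjoint.

Let $X$ be uniform on $u^1,\dots,u^d$, with $\eta(X)=X$. The classifiers minimizing $\sum_rc_r$ are exactly those using only $i_s$ and $j_s$ at $u^s$. Their cost vectors are admissible and form a $d$-dimensional parallelotope. Each point of it determines all $d$ prediction probabilities. A complete family attains its center, and a rule doing so randomizes at all $d$ points.

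For (L4), let $X=\eta(X)$ be uniform on $e_1,\dots,e_K$. Every nonnegative matrix with row sums $1/K$ is attainable and has an admissible cost vector. So here too the admissible vectors contain a $d$-dimensional parallelotope.

In all four cases, parametrize the parallelotope affinely by $[0,1]^d$. For $a\in[n]^d$, choose $\phi_a\in\Phi$ attaining the point $a/n$. Since $f$ is bounded, there is $\gamma>0$, independent of $n$ and $\Phi$, such that
$$\mathbb P[\phi_a(X,Z)\ne\phi_b(X,Z)]\ge\gamma\|a-b\|_1/n.$$
The two rules agree on $n$ independent copies of $(X,Z)$ with probability at most $e^{-\gamma\|a-b\|_1}$. Hence the expected number of ordered pairs $(a,b)$ that agree on the sample is at most $\kappa n^d$, where $\kappa=(\sum_{k\in\mathbb Z}e^{-\gamma|k|})^d$.

Fix a sample with at most this many agreeing pairs. By Cauchy–Schwarz, it receives at least $n^{2d}/(\kappa n^d)=n^d/\kappa$ labelings. Finally, Natarajan's lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4) gives $\Pi_\Phi(n)\le(nK^2)^{d'}$ for a family of dimension $d'$. Letting $n\to\infty$ yields $d'\ge d$. ∎

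### C.2 Upper Bound on the Number of Parameters

From here on we use list (L1), so $m=K^2-K$. We rely on the following standard facts (Bochnak et al., 1998).

- A semialgebraic set of dimension $p$ is in semialgebraic bijection with a subset of $\mathbb R^p$, for $p\ge1$.
- The dimension of a semialgebraic set is at most the dimension of its projection plus the largest dimension of a fiber.
- Quantifier elimination preserves the field of coefficients.

A *cascade* is a tuple $\mathbf W=(W^1,\dots,W^T)$ of real $K\times K$ matrices. At $u\in\Delta$, it selects the set $S(u)$ of labels $j$ that lexicographically minimize $(\langle u,W^t_{\cdot j}\rangle)_{t\le T}$. For $0\le t\le T$, define
$$D^t_{ij}=\{x\in\mathbb R^K:\langle x,W^s_{\cdot i}-W^s_{\cdot j}\rangle=0\text{ for all }s\le t\},$$
$$F^t_{ij}=\{x(e_i-e_j)^\top:x\in D^t_{ij}\},\qquad V_t=\sum_{i<j}F^t_{ij}.$$
Let $V'_t\subseteq V_{t-1}$ be the sum of the spaces $F^{t-1}_{ij}$ that are unchanged at level $t$. The next lemma bounds the total information in a cascade, regardless of its length.

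**Lemma 13.** *Every cascade satisfies*
$$\sum_{t=1}^T(\dim V_{t-1}-\dim V'_t)+\dim V_T\le K^2(K-1).$$

*Proof.* Let $U^t_k$ be the sum of the spaces $F^t_{ij}$ of dimension at least $k$. Thus $U_1^t=V_t$ and $U^t_{K+1}=0$. Put $\pi_t=\sum_{k=1}^K\dim U^t_k$. Then $\pi_0=K^2(K-1)$ and $\pi_T\ge\dim V_T$.

Each summand of $U^t_k$ is either unchanged at level $t$ or was cut from a space of dimension at least $k+1$. Hence
$$U^t_k\subseteq U^{t-1}_{k+1}+(V'_t\cap U^{t-1}_k).$$
Since $U^{t-1}_{k+1}\subseteq U^{t-1}_k$, the dimension formula gives
$$\dim U^{t-1}_k-\dim U^t_k\ge\dim(U^{t-1}_k+V'_t)-\dim(U^{t-1}_{k+1}+V'_t).$$
Summing over $k$ gives $\pi_{t-1}-\pi_t\ge\dim V_{t-1}-\dim V'_t$. Now sum over $t$. ∎

**Proof of the upper bound in Theorem 9.** Take $T=m+1$. Given a cascade and one further matrix $B$, let $y(u)$ be the unique probability vector supported on $S(u)$ that minimizes
$$\sum_jy_j\langle u,B_{\cdot j}\rangle+\tfrac12\|y\|_2^2.$$
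The associated rule outputs the least $j$ with $y_1(u)+\dots+y_j(u)\ge z$. These rules form a semialgebraic family. The last step is the sparsemax map of Martins and Astudillo (2016). Restricting to a face before minimizing a strictly convex functional follows an idea used by Csiszár and Matúš (2012).

**Completeness.** Given an admissible $c^*$, apply Lemma 11 with $N=1$ to
$$G=\{(c(C_q),b):\tfrac12\mathbb E\|q\|_2^2\le b\le1\}.$$
This set is convex, and it is compact by weak compactness and weak lower semicontinuity of the norm. We obtain a classifier $q$ with cost vector $c^*$ that minimizes
$$\mathbb E\Bigl[\sum_jq_j\langle\eta(X),L_{\cdot j}\rangle+\tfrac\delta2\|q\|_2^2\Bigr],\qquad L=\sum_r\lambda_rA_r.$$
It remains a minimizer after we discard powers of $\epsilon$ above $\delta$. Let $W^t$ be the coefficient of $\epsilon^{t-1}$ in $L$, and let $B$ be the coefficient of $\delta$. The truncated integrand has the unique pointwise minimizer $y(\eta(X))$. By Lemma 10, $q=y(\eta(X))$ almost surely. Thus the family is complete.

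**Counting parameters.** Labels $i$ and $j$ are compared at level $t$ only at points of $D^{t-1}_{ij}$. Replacing $W^t$ by its orthogonal projection onto $V_{t-1}$ therefore changes neither the spaces $D^t_{ij}$ nor the rule. Likewise, we may project $B$ onto $V_T$. So we may restrict to the semialgebraic set of parameters satisfying $W^t\in V_{t-1}$ for all $t$ and $B\in V_T$.

Partition this set into finitely many semialgebraic pieces according to which $F^t_{ij}$ change at each level and the dimensions of all $V_t$ and $V'_t$. On one piece, the matrices $W^1,\dots,W^{t-1}$ determine both $V_{t-1}$ and $V'_t$. The matrix $W^t$ lies in $V_{t-1}$ and, by definition of $V'_t$, is orthogonal to $V'_t$. It therefore contributes at most $\dim V_{t-1}-\dim V'_t$ dimensions. The matrix $B$ contributes at most $\dim V_T$. By Lemma 13, every piece has dimension at most $K^3-K^2$. ∎

### C.3 Lower Bound on the Number of Parameters

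We show that a complete family must encode the spaces $V_t$ of a generic cascade, and then count transcendence degrees. Fix $T=K-\lceil K/\ell\rceil$, so that $1\le T\le K-1$. Call a cascade of length $T$ *regular* if:

1. $W^1_{ij}>W^1_{ii}$ whenever $i\ne j$;
2. for each $i<j$, the $T$ vectors $W^t_{\cdot i}-W^t_{\cdot j}$ are linearly independent;
3. each $D^T_{ij}$ contains a point $u_{ij}$ in the relative interior of $\Delta$ at which $i$ and $j$ have strictly smaller $W^1$-cost than every other label.

**Lemma 14.** *Regular cascades form a nonempty open set. A regular cascade whose entries are algebraically independent over $\mathbb Q$ satisfies $\dim V_T\ge K(K-\ell)$.*

*Proof.* Under condition 2, the orthogonal projection onto $D^T_{ij}$ is a continuous rational function of $\mathbf W$ with rational coefficients. Projecting and renormalizing $u_{ij}$ shows that regularity is an open condition.

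To find a regular cascade, use the basis $y_k=(e_k+\mathbf 1)/(K+1)$ of $\mathbb R^K$. Let $\mathcal W$ be the space of matrices $W$ for which $\Sigma_{ki}=\langle y_k,W_{\cdot i}\rangle$ is symmetric with constant diagonal. This space contains $\mathbf 1\mathbf 1^\top-I$.

For $W\in\mathcal W$, the vector $W_{\cdot i}-W_{\cdot j}$ is orthogonal to $u_{ij}=(y_i+y_j)/2$. By varying $\Sigma_{ki}$ for $k\ne i$, we see that it ranges over the whole $(K-1)$-dimensional space $u_{ij}^\perp$. A generic element of $\mathcal W^T$ therefore satisfies condition 2. Choosing one with $W^1$ near $\mathbf 1\mathbf 1^\top-I$ gives conditions 1 and 3 as well.

For the dimension bound, note that under condition 2 the space $V_T$ is the column span of a matrix of rational functions over $\mathbb Q$. A minor that is nonzero somewhere is nonzero at every algebraically independent point. It thus suffices to exhibit one cascade satisfying condition 2 with $\dim V_T\ge K(K-\ell)$.

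Since $\ell^2\ge K$, we can assign distinct points $(a_i,b_i)\in\mathbb F_\ell^2$ to the labels. For $k\in[K]$, put $\chi_k(i)=a_i+kb_i$. Two distinct labels satisfy $\chi_k(i)=\chi_k(j)$ for at most $\lceil K/\ell\rceil$ values of $k$.

Consider the matrices whose entry $W_{ki}$ depends only on $k$ and $\chi_k(i)$. Their differences $W_{\cdot i}-W_{\cdot j}$ range over all vectors vanishing at those values of $k$, a space of dimension at least $T$. A generic cascade of such matrices therefore satisfies condition 2. Its space $V_T$ contains $e_k(e_i-e_j)^\top$ whenever $\chi_k(i)=\chi_k(j)$. Each $\chi_k$ takes at most $\ell$ values, so each of the $K$ rows contributes at least $K-\ell$ dimensions. ∎

**Proof of the lower bound in Theorem 9.** Let $\{\phi_\theta\}$ be a complete family with $p$ real parameters. Its defining polynomials have coefficients in a countable field $\mathbb k_0\subset\mathbb R$. By Lemma 14, we can choose a regular cascade $\mathbf W$ whose $TK^2$ entries are algebraically independent over $\mathbb k_0$. Put $\mathbb k_1=\mathbb k_0(\mathbf W)$.

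**A distribution that forces the cascade.** Let $X=\eta(X)$ be supported on the countable set $\Delta\cap\mathbb k_1^K$, with positive mass at each of its points. The classifier $\min S(X)$ minimizes $\langle W^1,C\rangle$. By condition 1, its cost vector is admissible. Some $\phi_\theta$ therefore has the same cost vector, and hence the same confusion matrix.

Apply Lemma 10 to the excess cost of $\phi_\theta$ under $\sum_t\epsilon^tW^t$. It gives
$$\phi_\theta(u,z)\in S(u)\quad\text{for every }u\in\Delta\cap\mathbb k_1^K\text{ and almost every }z.\tag{5}$$

**Recovering the tie spaces.** Let $\mathbb k_2$ be the field of real numbers algebraic over $\mathbb k_0(\theta)$. Its transcendence degree over $\mathbb k_0$ is at most $p$. By quantifier elimination, each set
$$R_i=\{u\in\Delta:\phi_\theta(u,z)=i\text{ for all }z\text{ in some nonempty open interval}\}$$
is semialgebraic over $\mathbb k_2$. We show by induction on $t$ that each $D^t_{ij}$ is defined over $\mathbb k_2$. This is immediate for $t=0$.

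Let $P=D^{t-1}_{ij}\cap\{x:\sum_kx_k=1\}$. This affine space is defined over both $\mathbb k_1$ and $\mathbb k_2$. In particular, its $\mathbb k_1$-points are dense in it. By conditions 2 and 3, $H=P\cap D^t_{ij}$ is a hyperplane of $P$ through $u_{ij}$. Near $u_{ij}$ in $P$, we have $S(u)=\{i\}$ on one side of $H$ and $S(u)=\{j\}$ on the other.

By (5), the nearby $\mathbb k_1$-points on the first side belong to $R_i$, and those on the second side do not. So the boundary of $R_i\cap P$ in $P$ contains a nonempty relatively open part of $H$.

Choose affine coordinates on $P$ over $\mathbb k_2$. That boundary lies in the zero set of a nonzero polynomial over $\mathbb k_2$, namely the product of the nonzero polynomials describing $R_i\cap P$. The affine equation of $H$ divides this polynomial. After one of its coefficients is normalized to $1$, all its coefficients are real and algebraic over $\mathbb k_2$, so they lie in $\mathbb k_2$. Since $H$ spans $D^t_{ij}$, the induction is complete.

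**Counting.** Each $V_t$ is now defined over $\mathbb k_2$, and $W^t$ is orthogonal to $V_t$. Adjoining the entries of $W^t$ to $\mathbb k_2$ therefore raises the transcendence degree by at most $K^2-\dim V_t$. It follows that
$$TK^2\le\operatorname{trdeg}\bigl(\mathbb k_2(\mathbf W)/\mathbb k_0\bigr)\le p+\sum_{t=1}^T(K^2-\dim V_t).$$
The spaces $V_t$ decrease with $t$, so Lemma 14 gives
$$p\ge T\dim V_T\ge\bigl(K-\lceil K/\ell\rceil\bigr)K(K-\ell).$$
Finally, Bertrand's postulate provides a prime $\ell$ between $\sqrt K$ and $2\lceil\sqrt K\rceil$. With this choice, the right side is $K^3-O(K^{5/2})$. ∎
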